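# Online Friends Partitioning Under Uncertainty: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Agmon (ECAI 2024) study agents who arrive online and are placed in coalitions of size at most $\alpha$ while their friendships remain hidden. Their main theorem concerns Chung-Lu-Vu random graphs, with expected numbers of friends as predictions. It states that their greedy algorithm MPCF stochastically dominates every online algorithm, both in each agent's utility and in social welfare. That theorem cannot be proved at full strength: both assertions are false for every $\alpha\ge2$. In the same model, we determine exactly the weight vectors for which each assertion holds. In particular, the welfare assertion holds when agents arrive in nonincreasing order of weight, which includes Erdős-Rényi graphs. The proof is self-contained and rests on one exchange argument, showing that grouping agents by weight stochastically maximizes welfare among all partitions chosen without seeing the edges.

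## 1 Introduction

Three guests arrive in turn at a café whose tables seat two. The first is a visitor, who is a friend of each of the others with probability $1/10$. The other two are certainly friends. A host who seats each arrival with as many expected friends as possible puts the second guest with the visitor and leaves the third alone. Two friends then share a table with probability $1/10$. Had he left the visitor alone, two friends would have shared a table with certainty.

This host is running *Maximum Predicted Coalitional Friends* (MPCF), the algorithm of Cohen and Agmon [6], on a Chung-Lu-Vu (CLV) random graph with weights $(1/10,1,1)$. The main theorem of that paper [6, Theorem 5] asserts that on every CLV graph, MPCF stochastically dominates every online algorithm in individual utilities and in social welfare. The example contradicts both assertions. **We therefore do not give a simpler proof of the theorem as stated, since it is false.** We give a short proof of an exact replacement.

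We keep the setting of [6]: friendships are hidden, coalitions have size at most $\alpha\ge2$, and the predictions are expected numbers of friends. Our results are as follows.

- Both assertions fail for every $\alpha\ge2$, and MPCF can lose an arbitrarily large factor in expected welfare (Theorem 2).
- The utility assertion holds exactly when at most $\alpha$ weights are positive, or the positive weights are all equal and their number is a multiple of $\alpha$. The welfare assertion holds exactly when MPCF's partition is *sorted*, that is, grouped by weight in the sense of Definition 1 (Theorem 5).
- If all weights are known in advance, following a sorted partition is stochastically optimal for welfare (Corollary 6). No algorithm that knows only the number of agents, their total weight and the weights seen so far is optimal for all weight vectors, even in expectation (Theorem 7).

## 2 Related Work

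Flammini et al. [8] and Bullinger and Romen [3] study online coalition formation in which valuations are revealed on arrival. Cohen and Agmon [6] replace this information by predictions. Their argument for optimality is an induction on the number of agents, supported by a lemma on deleting an agent. We use none of their lemmas, and we are not aware of an earlier correction of their theorem.

Aamand, Chen and Indyk [1, Theorem 5.1] prove a stochastic dominance theorem for online matching in bipartite CLV graphs. There, one side of the graph is known in advance and edges are revealed on arrival. Our counterexamples do not concern that result.

The closest precedent for our positive result is in reliability theory. Derman, Lieberman and Ross [7] show that, for series systems, assembling the best parts together stochastically maximizes the number of working systems; see also Hwang and Rothblum [9]. The case $\alpha=2$ of our Theorem 4 is essentially their result. The comparison of two pairs of Bernoulli variables whose success probabilities have the same product also comes from this line of work.

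Maximizing only the *expected* welfare amounts to maximizing the sum of the squared total weights of the coalitions. This is an instance of the Schur convex partition problems studied by Chang et al. [4], where grouping consecutive weights is known to be optimal. To obtain stochastic dominance for every $\alpha$, we apply the Bernoulli comparison to all pairs of positions in two coalitions at once. The exchange we use, taking maxima and minima of two oppositely ordered lists, is the basic step of Batcher's bitonic merging [2]. We prove everything that we need from these ideas.

## 3 Online Partitioning of Friends

Fix an integer $\alpha\ge2$. The agents $N=[n]=\{1,\dots,n\}$ have weights $\mathbf p\in[0,1]^n$. In the CLV graph $G_{\mathbf p}$ [5], distinct agents $i,j$ are friends with probability $p_ip_j$, independently over all pairs. A *partition* always means a partition of $N$ into coalitions of size at most $\alpha$. The utility $v_i(\pi)$ is the number of friends that agent $i$ has in her coalition of $\pi$. The social welfare $\mathcal{SW}(\pi)=\sum_i v_i(\pi)$ is twice the number of friendships inside coalitions.

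Agents arrive in the order $1,\dots,n$. An online algorithm $\mathcal A$, possibly randomized, irrevocably puts each arrival in an existing coalition or a new one. As in [6, Section 3], edges are not revealed, so the output of $\mathcal A$ is independent of $G_{\mathbf p}$. We write $v_i(\mathcal A)$ and $\mathcal{SW}(\mathcal A)$ for the utility and welfare of this output.

MPCF, denoted $\mathcal A^\star$, uses the predictor $\varphi_t(C)=p_t\sum_{j\in C}p_j$ of [6, Section 4.2]. When agent $t$ arrives, it considers the existing coalitions $C$ with $|C|<\alpha$ and $\varphi_t(C)>0$. It adds $t$ to one that maximizes $\varphi_t(C)$, or opens $\{t\}$ if there is none. Its tie-breaking rule will never be needed.

We write $X\preceq Y$ if $\mathbb P[X\ge k]\le\mathbb P[Y\ge k]$ for all $k$. This implies $\mathbb E[X]\le\mathbb E[Y]$. The relation is preserved by sums of independent variables: replace one summand at a time, conditioning on the others. Theorem 5 of [6] asserts the following for every $\mathbf p$:

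- **(U)** $v_i(\mathcal A)\preceq v_i(\mathcal A^\star)$ for every online algorithm $\mathcal A$ and every agent $i$.
- **(W)** $\mathcal{SW}(\mathcal A)\preceq\mathcal{SW}(\mathcal A^\star)$ for every online algorithm $\mathcal A$.

For a given $\mathbf p$, *dominating all online algorithms is equivalent to dominating all fixed partitions*. Indeed, every fixed partition is the output of an online algorithm that simply follows it. Conversely, independence gives

$$\mathbb P[\mathcal{SW}(\mathcal A)\ge k]=\sum_\pi \mathbb P[\mathcal A\text{ outputs }\pi]\;\mathbb P[\mathcal{SW}(\pi)\ge k], \tag{1}$$

and the same identity holds for each $v_i$.

## 4 Maximizing Social Welfare

We refute (U) and (W) in Section 4.1 and identify the optimal partitions in Section 4.2. Section 4.3 then gives the corrected theorem.

### 4.1 Suboptimality of MPCF for the CLV Model

List the agents of positive weight in order of arrival. Cut this list into consecutive *blocks* of size $\alpha$, the last of which may be smaller. Let $\pi^\star$ consist of these blocks and a singleton for each agent of weight zero.

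**Lemma 1.** *MPCF outputs $\pi^\star$.*

*Proof.* We have $\varphi_t(C)>0$ exactly when $p_t>0$ and $C$ contains an agent of positive weight. Hence an agent of weight zero opens a singleton that nobody joins. An agent of positive weight opens a coalition only when all coalitions of positive weight are full. So at most one such coalition has room at any time, and the next agent of positive weight joins it. □

**Theorem 2.** (**Failure of Both Assertions**) *Let $\alpha\ge2$, $n=\alpha+1$ and $0<\varepsilon<1/\binom\alpha2$. Then (U) and (W) both fail for $\mathbf p=(\varepsilon,\dots,\varepsilon,1,1)$. Moreover, one online algorithm $\mathcal B$, independent of $\varepsilon$, satisfies*

$$\mathbb E[\mathcal{SW}(\mathcal A^\star)]\le\tbinom\alpha2\,\varepsilon\cdot\mathbb E[\mathcal{SW}(\mathcal B)].$$

*Proof.* By Lemma 1, MPCF forms $[\alpha]$ and $\{n\}$. Let $\mathcal B$ leave agent 1 alone and put the next $\alpha$ agents together. Agents $n-1$ and $n$ are friends with probability one, so

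$$\mathbb P[v_n(\mathcal B)\ge1]=1>0=\mathbb P[v_n(\mathcal A^\star)\ge1].$$

Each pair in $[\alpha]$ is an edge with probability at most $\varepsilon$, so

$$\mathbb P[\mathcal{SW}(\mathcal B)\ge2]=1>\tbinom\alpha2\varepsilon\ge\mathbb P[\mathcal{SW}(\mathcal A^\star)\ge2].$$

Finally, $\mathbb E[\mathcal{SW}(\mathcal A^\star)]\le2\binom\alpha2\varepsilon$ and $\mathbb E[\mathcal{SW}(\mathcal B)]\ge2$. □

**Remark 1.** (The Published Argument) Let $v_i'$ be agent $i$'s utility under MPCF when agent $n$ is deleted. The second inequality in display (10) of [6] requires

$$\mathbb P[v_i'\ge k-1]\le\mathbb P[v_i(\mathcal A^\star)\ge k].$$

Lemma 3 of [6], which is cited there, states the reverse inequality. For $\alpha=2$, $\mathbf p=(1,1,1)$ and $i=k=2$, the required inequality reads $1\le0$. The argument for (W) in [6] then relies on (U).

**Remark 2.** (Revealed Friendships) The theorem is not restored by revealing edges on arrival and giving MPCF the true numbers of friends. On the complete graph with $\alpha+1$ agents, this variant still leaves the last agent alone, so (U) fails.

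For (W), take $\alpha=2$ and $\mathbf p=(1,1,\frac12,\frac12)$. The variant pairs agents 1 and 2, and reaches welfare 4 with probability $\frac14$. Another algorithm keeps agents 1 and 2 apart, pairs agent 3 with a friend among them if she has one, and then pairs agent 4 with the other. It reaches welfare 4 with probability $\frac34\cdot\frac12=\frac38$.

### 4.2 Optimality of Sorted Partitions

**Definition 1.** (Sorted Partition) *The* list *of a coalition consists of its members' weights, padded with zeros to length $\alpha$. A coalition $C$* lies above *a coalition $D$ if every entry in the list of $C$ is at least every entry in the list of $D$. A partition is* sorted *if, of any two distinct coalitions in it, one lies above the other.*

For example, ordering all agents by nonincreasing weight and cutting after every $\alpha$ agents gives a sorted partition. The next lemma is the only substantial step of the proof.

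**Lemma 3.** *If a partition $\pi$ is not sorted, then some partition $\pi'$ satisfies $\mathcal{SW}(\pi)\preceq\mathcal{SW}(\pi')$ and $\mathbb E[\mathcal{SW}(\pi)]<\mathbb E[\mathcal{SW}(\pi')]$.*

*Proof.* Take distinct $C,D\in\pi$, neither of which lies above the other. Fill both up to size $\alpha$ with dummy agents of weight zero, which does not affect welfare. Number the positions in $C$ and $D$ so that their weights are, respectively,

$$a_1\ge\dots\ge a_\alpha\qquad\text{and}\qquad b_1\le\dots\le b_\alpha .$$

By the choice of $C$ and $D$, we have $a_1>b_1$ and $a_\alpha<b_\alpha$.

Swap the two agents in position $r$ whenever $a_r<b_r$. Position $r$ now has weight $h_r=\max(a_r,b_r)$ in the first coalition and $\ell_r=\min(a_r,b_r)$ in the second. Discarding the dummies and any empty coalition gives a partition $\pi'$.

For $r<s$, positions $r$ and $s$ specify one pair of agents in each of the two coalitions. Let $X_{rs}\in\{0,1,2\}$ count the friendships among these two pairs before the swaps, and let $X'_{rs}$ be the corresponding count afterwards. If $R$ is the welfare of all other coalitions, then

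$$\mathcal{SW}(\pi)=R+2\sum_{r<s}X_{rs},\qquad \mathcal{SW}(\pi')=R+2\sum_{r<s}X'_{rs}. \tag{2}$$

Within each expression the terms are independent, since they depend on disjoint sets of pairs of agents.

Fix $r<s$. The two pairs are edges with probabilities $x=a_ra_s$ and $y=b_rb_s$ before the swaps, and $x'=h_rh_s$ and $y'=\ell_r\ell_s$ afterwards. Clearly $x'y'=xy$. If both or neither of the two positions were swapped, then $x'+y'=x+y$. Otherwise $x+y=h_r\ell_s+\ell_rh_s$, and so

$$(x'+y')-(x+y)=(h_r-\ell_r)(h_s-\ell_s)\ge0. \tag{3}$$

Thus the product is unchanged and the sum does not decrease. Now

$$\mathbb P[X_{rs}\ge1]=x+y-xy,\qquad \mathbb P[X_{rs}\ge2]=xy,$$

and likewise for $X'_{rs}$. Hence $X_{rs}\preceq X'_{rs}$, and (2) gives $\mathcal{SW}(\pi)\preceq\mathcal{SW}(\pi')$.

For $(r,s)=(1,\alpha)$ exactly one position was swapped, and (3) equals $(a_1-b_1)(b_\alpha-a_\alpha)>0$. As $\mathbb E[X_{rs}]=x+y$, the expected welfare strictly increases. □

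**Theorem 4.** (**Optimality of Sorting**) *Let $\mathbf p\in[0,1]^n$ and let $\sigma$ be a sorted partition. Every fixed partition $\pi$ satisfies $\mathcal{SW}(\pi)\preceq\mathcal{SW}(\sigma)$. The two expectations are equal if and only if $\pi$ is sorted.*

*Proof.* Order the coalitions of a sorted partition by nonincreasing total weight. Each then lies above all later ones, since a later coalition can lie above an earlier one only if all entries of both lists are equal. Writing each list in nonincreasing order and concatenating therefore gives the positive weights in nonincreasing order, followed by zeros. So $\mathbf p$ determines the lists, apart from the number of all-zero lists. Consequently, all sorted partitions have the same welfare distribution.

If $\pi$ is not sorted, apply Lemma 3 repeatedly. The expected welfare strictly increases at each step and there are finitely many partitions, so we reach a sorted partition. Both claims follow by transitivity. □

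### 4.3 Exact Conditions for the Optimality of MPCF

We can now prove the corrected form of [6, Theorem 5].

**Theorem 5.** (**Characterization of MPCF's Optimality**) *In the model of Section 3, let $\alpha\ge2$, and let $\mathbf p\in[0,1]^n$ have $m$ positive entries. Then:*

1. *(U) holds if and only if either $m\le\alpha$, or $\alpha$ divides $m$ and all positive weights are equal.*
2. *(W) holds if and only if $\pi^\star$ is sorted.*

*Whenever one of the assertions fails, it already fails in expectation.*

*Proof.* By Lemma 1 and the equivalence in Section 3, it suffices to compare $\pi^\star$ with fixed partitions. Part (2), including the claim about expectations, then follows from Theorem 4.

For part (1), suppose first that $m\le\alpha$. Then $\pi^\star$ places every agent with all of her friends, so (U) holds. Suppose next that $\alpha$ divides $m$ and all positive weights equal $c$. In any fixed partition, the utility of an agent of positive weight is binomial with parameters $d$ and $c^2$, for some $d\le\alpha-1$. In $\pi^\star$ we have $d=\alpha-1$. Agents of weight zero always have utility zero, so (U) holds again.

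Conversely, suppose that $m>\alpha$ and that $\pi^\star$ maximizes every agent's expected utility. There are at least two blocks. The last block is full, as otherwise moving an agent into it from the first block would raise the expected utility of its original members. Thus $\alpha$ divides $m$.

If agents $j,j'$ in different blocks had $p_j<p_{j'}$, swapping them would raise the expected utility of any other member $i$ of $j$'s block by $p_i(p_{j'}-p_j)>0$. Such an $i$ exists because $\alpha\ge2$. Hence any two agents in different blocks have equal weights. As there are at least two blocks, all positive weights are equal. □

**Corollary 6.** *In the model of Section 3:*

1. *(W) holds if the positive weights arrive in nonincreasing order. This includes Erdős-Rényi graphs and all $\mathbf p\in\{0,1\}^n$.*
2. *For every $\mathbf p$, an algorithm that is given $\mathbf p$ in advance and follows a sorted partition stochastically dominates every online algorithm in social welfare.*

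*Proof.* In part (1), every block lies above all later blocks, and every coalition lies above the singletons of weight zero. So $\pi^\star$ is sorted and Theorem 5 applies. The Erdős-Rényi graph with edge probability $\rho$ has all weights equal to $\sqrt\rho$. Part (2) follows from Theorem 4 and identity (1). □

Some knowledge of future weights is necessary in part (2). The information allowed in the next theorem determines every prediction that MPCF consults, including the predicted degrees $\varphi_i(N)$ in its tie-breaking rule.

**Theorem 7.** (**No Optimal Algorithm Without Future Weights**) *In the model of Section 3, let $\alpha\ge2$. Let $\mathcal A$ be a possibly randomized online algorithm whose only information about the instance at time $t$ is $\alpha$, $n$, $\sum_{j\in N}p_j$ and $p_1,\dots,p_t$. For some weight vector with $n=2\alpha$, a fixed partition has strictly greater expected welfare than $\mathcal A$.*

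*Proof.* Consider

$$\mathbf p=(\underbrace{\tfrac12,\dots,\tfrac12}_{\alpha},\underbrace{\tfrac23,\dots,\tfrac23}_{\alpha}),\qquad \mathbf q=(\underbrace{\tfrac12,\dots,\tfrac12}_{\alpha},1,\tfrac13,\underbrace{\tfrac23,\dots,\tfrac23}_{\alpha-2}).$$

By the description of the lists in the proof of Theorem 4, every sorted partition for $\mathbf p$ contains the coalition $[\alpha]$. No sorted partition for $\mathbf q$ does, since its two lists contain $1$ and $\frac13$, respectively.

By Theorem 4 and (1), $\mathcal A$ matches the best fixed partition in expectation only if its output is sorted with probability one. It would thus have to form $[\alpha]$ with probability one on $\mathbf p$ and with probability zero on $\mathbf q$. But this event is decided by time $\alpha$, and until then $\mathcal A$ has identical information on the two instances. □

## 5 Conclusions and Future Work

On CLV graphs with hidden friendships and expected numbers of friends as predictions, MPCF groups the agents of positive weight by arrival time. Welfare is stochastically maximized by grouping them by weight. The welfare assertion of [6] holds precisely when the first grouping is also of the second kind, and the utility assertion holds only in the two cases of Theorem 5(1).

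We have not examined the other results of [6], although the near-optimality claimed there for noisy predictors relies on the refuted theorem. A natural next question is what fraction of the optimal expected welfare can be guaranteed with the information allowed in Theorem 7.

## References

[1] A. Aamand, J. Y. Chen, and P. Indyk. (Optimal) online bipartite matching with degree information. In *NeurIPS*, volume 35, pages 5724–5737, 2022. arXiv:2110.11439.

[2] K. E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, pages 307–314, 1968.

[3] M. Bullinger and R. Romen. Online coalition formation under random arrival or coalition dissolution. In *ESA*, volume 274 of *LIPIcs*, pages 27:1–27:18, 2023.

[4] F. H. Chang, H. B. Chen, J. Y. Guo, F. K. Hwang, and U. G. Rothblum. One-dimensional optimal bounded-shape partitions for Schur convex sum objective functions. *Journal of Combinatorial Optimization*, 2006. doi:10.1007/s10878-006-7911-5.

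[5] F. Chung, L. Lu, and V. Vu. The spectra of random graphs with given expected degrees. *Internet Mathematics*, 1(3):257–275, 2004.

[6] S. Cohen and N. Agmon. Online friends partitioning under uncertainty. In *ECAI*, 2024. doi:10.3233/FAIA240882.

[7] C. Derman, G. J. Lieberman, and S. M. Ross. On optimal assembly of systems. *Naval Research Logistics Quarterly*, 19:569–574, 1972.

[8] M. Flammini, G. Monaco, L. Moscardelli, M. Shalom, and S. Zaks. On the online coalition structure generation problem. *Journal of Artificial Intelligence Research*, 72:1215–1250, 2021.

[9] F. K. Hwang and U. G. Rothblum. Optimality of monotone assemblies for coherent systems composed of series modules. *Operations Research*, 42(4):709–720, 1994.
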